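\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\J}{\mathscr{J}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[From practical to exact stabilization]{From Practical to Exact Stabilization in Non-Convex Global Optimization: A Sharp Criterion on the Discount}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Huang, Kalise and Kouhkouh showed that the optimal trajectories of a discounted control problem end up within distance $\eta$ of the global minimizers of a non-convex function, once the discount rate and the horizon are tuned to $\eta$, to the function and to the starting point. We determine when the tolerance and the tuning can both be removed. A discount function makes the minimizer set globally asymptotically stable for every admissible objective if and only if an explicit integral diverges. For regular discount rates $\lambda(s)$ the condition is $\int^\infty \mathrm{d}s/(s^2\lambda(s))=\infty$. For a constant rate, exact convergence can fail even for smooth objectives. In that case we give an entrance time independent of the rate and of the horizon, and the sharp time window for quasi-optimal trajectories. Under a Kurdyka--\L ojasiewicz inequality near the minimum we also prove finite length, convergence to a single minimizer, and sharp polynomial rates.
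\end{abstract}

\maketitle

\section{Introduction}

Let $f:\R^n\to\R$ be continuous, but not necessarily convex or differentiable. We look for curves that lead from an arbitrary point $x$ to a solution of $\min_{z\in\R^n}f(z)$. Following Huang, Kalise and Kouhkouh \cite{HKK}, we take the optimal trajectories of the control problem
\begin{equation}\label{eq:OCP}
\begin{aligned}
u_w(x):=\inf_{\alpha(\cdot)}\;&\int_0^t\Big(\frac12|\alpha(s)|^2+f(y(s))\Big)\,w(s)\dd s,\\
\text{subject to}\quad&\dot y(s)=\alpha(s),\qquad y(0)=x .
\end{aligned}
\end{equation}
Here $t\in(0,\infty]$, and $w$ is a \emph{discount function}: a non-increasing, integrable function $w:[0,t)\to(0,1]$ with $w(0)=1$. Because $w$ is integrable, the problem can be posed without knowing the minimal value of $f$. We distinguish four cases, of which the first three are those of \cite{HKK}.
\begin{enumerate}[label=\underline{\textit{Case \arabic*}}., leftmargin=5em]
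\item $w(s)=e^{-\lambda s}$ with $\lambda>0$, and $t<\infty$.
\item $w(s)=e^{-\lambda s}$ with $\lambda>0$, and $t=\infty$.
\item $w\equiv1$, that is $\lambda=0$, and $t<\infty$.
\item $w$ is an arbitrary discount function, and $t=\infty$.
\end{enumerate}
Each statement below says which of the following hypotheses it uses.

\medskip
\noindent\textbf{Assumptions (A)}
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item\label{A1} $f$ is continuous and $\underline f:=\inf f>-\infty$.
\item\label{A2} $\M:=\{f=\underline f\}$ is not empty, and $f$ is bounded on $\{\dist(\cdot,\M)\le1\}$.
\item\label{A3} For each $\delta>0$ there is $\gamma(\delta)>0$ such that $f(z)-\underline f>\gamma(\delta)$ whenever $\dist(z,\M)>\delta$.
\end{enumerate}
These are the assumptions of \cite{HKK}, except that $f$ is no longer required to be bounded on $\R^n$.

\subsection{Contribution}
The main theorem of \cite{HKK} is a \emph{practical} convergence result for Cases 1--3. Given $f$, $x$ and $\eta>0$, it provides $\lambda$, $t$ and $\tau=\tau(\eta,\lambda,t)$ such that optimal trajectories stay within distance $\eta$ of $\M$ on $[\tau,t]$. The tolerance cannot simply be dropped. Example \ref{ex:stairs} gives a bounded $C^\infty$ function satisfying \textbf{(A)} for which, whatever $\lambda>0$, no optimal trajectory starting outside $\M$ converges to $\M$.

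Our main result identifies all the discount functions that give \emph{exact} convergence for every $f$ and every $x$. Set
\[
W(s):=\int_s^t w,\qquad H(s):=\frac{W(s)}{w(s)},\qquad H^*(s):=\sup_{[0,s]}H,\qquad S(s):=\int_0^sH .
\]
The quantity $H(s)$ is the effective horizon seen from time $s$. In Case 2 it equals $1/\lambda$.

\begin{theorem}\label{thm:main}
Let $n\ge1$, $t=\infty$, and let $w$ be a discount function. The following are equivalent.
\begin{enumerate}[label=\rm(\roman*)]
\item The function $w$ satisfies
\begin{equation}\label{eq:crit}
\int_1^\infty\Big(\frac{H^*(s)}{S(s)}\Big)^2H(s)\dd s=\infty .
\end{equation}
\item For every $f$ satisfying \ref{A1}, every optimal trajectory has $\liminf_{s\to\infty}f(y(s))=\underline f$.
\item For every $f$ satisfying \textbf{(A)}, the set $\M$ is globally asymptotically stable. More precisely, it is Lyapunov stable, and for every $\eta>0$ and every bounded $B\subset\R^n$ there is $\tau$ such that all optimal trajectories starting in $B$ satisfy
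\[
\dist(y(s),\M)\le\eta\qquad\forall\,s\ge\tau .
\]
\end{enumerate}
If \eqref{eq:crit} fails, then {\rm(ii)} and {\rm(iii)} fail for a bounded Lipschitz function that satisfies \textbf{(A)} and has a unique minimizer.
\end{theorem}

\begin{corollary}\label{cor:rate}
Let $w(s)=\exp(-\int_0^s\lambda(r)\dd r)$ be a discount function on $[0,\infty)$. Suppose that for large $s$ the function $\lambda(s)$ is non-increasing and $s\lambda(s)$ is non-decreasing. Then \eqref{eq:crit} is equivalent to
\[
\int^\infty\frac{\mathrm{d}s}{s^2\lambda(s)}=\infty .
\]
Thus \eqref{eq:crit} holds for $(1+s)^{-\beta}$ with $\beta>1$, and fails for $\exp(-s^\beta)$ with $0<\beta\le1$. For $\exp(-\log^\beta(1+s))$ with $\beta>1$, it holds if and only if $\beta\le2$.
\end{corollary}

For instance, the single choice $w(s)=(1+s)^{-2}$ works for all objectives, starting points, tolerances and dimensions.

The next two theorems concern the problems of \cite{HKK} unchanged. They involve the Agmon distance to $\M$,
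\[
v(x):=\inf\Big\{\int\sqrt{2(f(\xi)-\underline f)}\;|\dot\xi|\;:\;\xi\text{ is an absolutely continuous curve from $x$ to }\M\Big\}.
\]

\begin{theorem}\label{thm:practical}
Assume \textbf{(A)} and let $\eta>0$. Let $\theta,\kappa>0$ be the constants in \eqref{eq:constants}, which depend only on $f$ and $\eta$, and put $\tau:=2(v(x)+\kappa)/\theta$. In Cases 1--3, for all $\lambda\le1/\tau$, all $t>\tau$ and all $\varepsilon\ge0$, every $\varepsilon$-optimal trajectory from $x$ satisfies
\[
\dist(y(s),\M)\le\eta\qquad\text{for all }s\in[\tau,t)\text{ such that }\varepsilon e^{\lambda s}\le\kappa .
\]
\end{theorem}

When $t<\infty$ the trajectory extends continuously to $s=t$. The case $\varepsilon=0$ therefore contains \cite[Theorem 1.1]{HKK}, with an explicit $\tau$ that depends on neither $\lambda$ nor $t$. The restriction $\varepsilon e^{\lambda s}\le\kappa$ is sharp up to the value of $\kappa$ (Example \ref{ex:window}). It is absent from \cite[Theorem 5.1]{HKK}, which needs such a restriction when $\varepsilon>0$ and $t=\infty$.

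A constant rate does give exact convergence under the following hypothesis, in which $D^-f$ is the Fr\'echet subdifferential.
\begin{enumerate}[label=\textbf{(K)}]
\item\label{K} There are $m_0>0$ and a continuous concave function $\varphi$ on $[0,m_0]$, with $\varphi(0)=0$, of class $C^1$ with $\varphi'>0$ on $(0,m_0)$, such that
\[
\varphi'(f(z)-\underline f)\,|\zeta|\ge1\qquad\text{whenever }0<f(z)-\underline f<m_0\text{ and }\zeta\in D^-f(z).
\]
\end{enumerate}
This is a Kurdyka--\L ojasiewicz inequality near the minimal level only. It follows from \textbf{(A)} when $\M$ is bounded and $f$ is real-analytic, semialgebraic, subanalytic, or definable in an o-minimal structure (Remark \ref{rem:tame}).

\begin{theorem}\label{thm:KL}
Assume \textbf{(A)} and \ref{K}, and consider Cases 1--3. For $j\ge1$ put
\begin{gather*}
m_j:=2^{-j}m_0,\qquad \Delta_j:=\varphi(m_j)/\sqrt{m_j},\\
\tau_1:=1+4v(x)/m_0,\qquad \tau_{j+1}:=\tau_j+6\Delta_j+640\lambda\Delta_j^2 .
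\end{gather*}
If $\lambda\le1/\tau_1$, then every optimal trajectory from $x$ satisfies
\begin{equation}\label{eq:KLbound}
\int_s^t|\dot y|\le\varphi(m_j)\quad\text{and}\quad\dist(y(s),\M)\le2\varphi(m_j)\qquad\forall\,j\ge1,\ s\in[\tau_j,t).
\end{equation}
In Case 2 it therefore has finite length and converges to a single global minimizer. If $\varphi(m)=c\,m^{1/p}$ with $p>2$, then in all three cases
\begin{equation}\label{eq:poly}
\dist(y(s),\M)+\int_s^t|\dot y|\;\le\;C\Big(\frac1{s^2}+\frac\lambda s\Big)^{\frac1{p-2}}\qquad\forall\,s\in[2\tau_1,t),
\end{equation}
where $C$ depends only on $c$ and $p$.
\end{theorem}

The bound \eqref{eq:poly} is sharp in both $s$ and $\lambda$ (Example \ref{ex:power}).

The proofs compare an optimal trajectory with explicit competitors, and do not use the Hamilton--Jacobi--Bellman equation. The criterion \eqref{eq:crit} arises as follows. A trajectory can stay above the minimal level only if its Agmon distance to better points grows at least like $H^*$. On the other hand, optimality makes $\int|\dot y|^2/H$ finite. By Hardy's inequality these two facts are incompatible under \eqref{eq:crit}. When \eqref{eq:crit} fails, we build a bounded objective whose slope carries the trajectory away fast enough that returning is never optimal.

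\subsection{Related literature}
The closest works are \cite{HKK}, its companion \cite{HKK2}, and the paper of Bardi and Kouhkouh \cite{BK}. We take from \cite{BK,HKK} the division of the argument into reachability and stability. In \cite{BK}, exact convergence is proved for the gradient descent of $v$, which solves the ergodic equation $\underline f+\frac12|Dv|^2=f$. Finite length is obtained there under lower bounds on $f-\underline f$ near $\M$. That equation contains the unknown $\underline f$, and the purpose of \cite{HKK} was to avoid it.

The companion paper \cite{HKK2} proves exponential convergence in Case 2 when $f-\underline f\ge K(u_w-\underline f/\lambda)$ for some $K>\lambda$, and relates this condition to linear or quadratic growth of $f$ near $\M$. The condition fails at degenerate minima such as that of $|z|^4$, which Theorem \ref{thm:KL} covers. Theorem \ref{thm:main} needs no growth condition near $\M$. Stochastic control formulations of global optimization are studied in \cite{LLTT,Qiu}, where minimizers are recovered as a regularization parameter tends to zero. Sharp rates for the vanishing discount limit of Hamilton--Jacobi equations are given in \cite{Ni}.

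Practical convergence for small discount rates is a form of the neighbourhood turnpike property of mathematical economics, which goes back to Scheinkman \cite{Sch} and McKenzie \cite{McK}. Zaslavski \cite{Zas} treats turnpikes for approximate solutions of non-convex variational problems, and Mitra \cite{Mit} studies optimal growth with variable discount rates. In form, Theorem \ref{thm:main} resembles Hajek's necessary and sufficient condition on cooling schedules for simulated annealing \cite{Haj}, although the mechanism here is deterministic. We know of no earlier criterion of the type \eqref{eq:crit}.

The use of gradient inequalities to bound the length of gradient curves is due to \L ojasiewicz \cite{Loj} and Kurdyka \cite{Kur}; see \cite{ABRS,BDL,BDLS} for non-smooth functions. Their argument does not apply directly, because $f$ need not decrease along optimal trajectories. We use descent curves of $f$, in the spirit of \cite{DIL}, as competitors instead.

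\textbf{Section \ref{sec:prelim}} sets up the comparison inequalities. \textbf{Section \ref{sec:reach}} decides when low levels of $f$ are reached, and contains both directions of the criterion. \textbf{Section \ref{sec:stab}} describes what happens after a low level has been reached. \textbf{Section \ref{sec:concl}} deduces the theorems above and gives the examples. Two routine proofs are postponed to \textbf{Appendices \ref{app:exist}} and \textbf{\ref{app:descent}}.

\section{Preliminaries}\label{sec:prelim}

Assumption \ref{A1} is in force throughout. Adding a constant to $f$ does not change the optimal or quasi-optimal trajectories, so \emph{we normalize $\underline f=0$}.

\subsection{Useful estimates}
Since $W(s)\le H(s)\le W(0)/w(s)$, the functions $H$ and $1/H$ are locally bounded on $[0,t)$. For $s<t$ we denote by $s^+$ the time at which $W(s^+)=W(s)/2$.

\begin{lemma}\label{lem:weight}
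\begin{enumerate}[label=\rm(\roman*)]
\item If $t=\infty$ and $H$ is unbounded, then $S(s)\to\infty$.
\item If $0\le r\le s<t$ and $\xi$ is absolutely continuous on $[r,s]$, then
\[
\int_r^s|\dot\xi|^2w\;\ge\;\frac{W(s)}{H^*(s)^2}\,|\xi(s)-\xi(r)|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $\sigma\ge s$, monotonicity of $w$ gives $H(\sigma)\ge W(\sigma)/w(s)\ge H(s)-(\sigma-s)$. Hence $\int_s^\infty H\ge H(s)^2/2$, which proves (i). Statement (ii) follows from the Cauchy--Schwarz inequality and
\[
\int_0^s\frac1w=\int_0^sH^2\frac{w}{W^2}\le\frac{H^*(s)^2}{W(s)}.\qedhere
\]
\end{proof}

Hardy's inequality \cite[Theorem 327]{HLP} states that $\int_0^b(F(\sigma)/\sigma)^2\dd\sigma\le4\int_0^bF'(\sigma)^2\dd\sigma$ for $0<b\le\infty$ and every locally absolutely continuous $F$ on $[0,b)$ with $F(0)=0$. The locally bi-Lipschitz substitution $\sigma=S(s)$ turns it into
\begin{equation}\label{eq:hardy}
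\int_0^t\frac{\ell^2H}{S^2}\le4\int_0^t\frac{\dot\ell^2}{H}\qquad\text{for locally absolutely continuous $\ell$ with }\ell(0)=0 .
\end{equation}

Let $d(x,z)$ be the infimum of $\int\sqrt{2f(\xi)}\,|\dot\xi|$ over absolutely continuous curves from $x$ to $z$. It is symmetric, satisfies the triangle inequality, and is bounded on bounded sets. Under \ref{A2} we have $v=\inf_{z\in\M}d(\cdot,z)$, and we fix $R>0$ such that $2f\le R^2$ on $\{\dist(\cdot,\M)\le1\}$. The segment to a nearest minimizer gives
\begin{equation}\label{eq:vR}
v(z)\le R\,\dist(z,\M)\qquad\text{if }\dist(z,\M)\le1 .
\end{equation}

\subsection{Trajectories}

\begin{definition}
A trajectory is a locally absolutely continuous map $y:[0,t)\to\R^n$. Its running cost is $L:=\frac12|\dot y|^2+f(y)$, and its cost is $\J(y):=\int_0^tLw$. It is $\varepsilon$-optimal if $\J(y)\le u_w(y(0))+\varepsilon$, and optimal if this holds with $\varepsilon=0$.
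\end{definition}

\begin{lemma}\label{lem:exist}
An optimal trajectory exists for every discount function and every starting point.
\end{lemma}

The proof is in Appendix \ref{app:exist}. Our main tool compares a trajectory with one that waits during $[r,s]$ and then moves to a point $z$.

\begin{lemma}\label{lem:wait}
Let $y$ be $\varepsilon$-optimal, $0\le r\le s<t$ and $z\in\R^n$. Then
\begin{equation}\label{eq:wait}
\int_r^s\big(L-f(y(r))\big)w+\int_s^tLw\;\le\;w(s)\,d(y(r),z)+W(s)f(z)+\varepsilon .
\end{equation}
\end{lemma}

\begin{proof}
Take $\delta>0$ and a curve $\xi$ from $y(r)$ to $z$. Reparametrize it so that $|\dot\xi|=\sqrt{2f(\xi)+\delta}$. It then has finite duration, and $\frac12|\dot\xi|^2+f(\xi)\le\sqrt{2f(\xi)+\delta}\,|\dot\xi|$. Let $\tilde y$ agree with $y$ on $[0,r]$, rest until time $s$, follow $\xi$, and then rest at $z$. If $t<\infty$, cut it off at time $t$. Since $f\geq0$ and $w$ is non-increasing,
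\[
\J(\tilde y)\le\int_0^rLw+f(y(r))\int_r^sw+w(s)\int\sqrt{2f(\xi)+\delta}\,|\dot\xi|+W(s)f(z).
\]
The last integral does not depend on the parametrization. Use $\J(y)\le\J(\tilde y)+\varepsilon$, let $\delta\to0$, and take the infimum over $\xi$.
\end{proof}

\begin{lemma}\label{lem:a}
Let $y$ be optimal, and let $a(s):=W(s)^{-1}\int_s^tLw$ be its mean remaining cost. For all $s<t$ and $z\in\R^n$,
\begin{equation}\label{eq:a-bounds}
\tfrac12\min_{[s,s^+]}f(y)\le a(s)\le f(y(s)),\qquad H(s)\big(a(s)-f(z)\big)\le d(y(s),z).
\end{equation}
Moreover $a$ is locally absolutely continuous and non-increasing, and almost everywhere
\begin{equation}\label{eq:a-dot}
-H\dot a=\tfrac12|\dot y|^2+\big(f(y)-a\big).
\end{equation}
\end{lemma}

\begin{proof}
The first inequality holds because $\int_s^{s^+}w=W(s)/2$. The third is \eqref{eq:wait} with $r=s$, and the second is its special case $z=y(s)$. Differentiating $Wa=\int_s^tLw$ gives \eqref{eq:a-dot}, whose right-hand side is non-negative.
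\end{proof}

\subsection{Descent curves}
Under \ref{K} we write $h:=\varphi(\min\{f,m_0\})$, which is a continuous function on $\R^n$. The following fact is of a standard type (compare \cite{DIL}). It is proved in Appendix \ref{app:descent}.

\begin{lemma}\label{lem:descent}
Assume \ref{K} and let $f(z)<m_0$. There is a $1$-Lipschitz curve $\xi:[0,\infty)\to\R^n$, with $\xi(0)=z$ and constant on $[h(z),\infty)$, such that
\[
h(\xi(l))\le(h(z)-l)_+\qquad\forall\,l\ge0 .
\]
In particular $\dist(z,\M)\le\varphi(f(z))$ and $v(z)\le\sqrt{2f(z)}\,\varphi(f(z))$.
\end{lemma}

\begin{remark}\label{rem:tame}
Let $f$ be continuous, and either subanalytic or definable in an o-minimal structure. Then each point of $\M$ has an open neighbourhood on which the inequality in \ref{K} holds, with $\varphi$ and $m_0$ depending on the point. In the subanalytic case $\varphi$ can be taken to be a multiple of a power. See \cite{BDL,BDLS} and \cite[Sections 3.2 and 4.3]{ABRS}. Suppose that \textbf{(A)} holds and $\M$ is bounded. Cover $\M$ by finitely many of these neighbourhoods, and add up the corresponding functions $\varphi$. By \ref{A3} the cover contains $\{f<m_0\}$ for small $m_0$, so \ref{K} holds.
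\end{remark}

\section{Reachability of the global minimizers}\label{sec:reach}

\subsection{Discount functions that satisfy the criterion}

\begin{theorem}\label{thm:reach}
Assume \ref{A1}, $t=\infty$ and \eqref{eq:crit}. For every $c>0$ and every bounded $B\subset\R^n$ there is $T$ such that $a(T)<2c$ for all optimal trajectories starting in $B$.
\end{theorem}

\begin{proof}
Fix $z$ with $f(z)\le c$, and $A>0$ such that $f\le A$ and $d(\cdot,z)\le A$ on $B$. Let $y$ be an optimal trajectory starting in $B$, and let $\ell(s):=\int_0^s|\dot y|$.

\textit{Step 1. (Two consequences of optimality)} By Lemma \ref{lem:a} we have $0\le a\le A$ and $|\dot y|^2/H\le-2\dot a$. Hence \eqref{eq:hardy} gives
\begin{equation}\label{eq:length-hardy}
\int_0^\infty\frac{\ell^2H}{S^2}\le8A .
\end{equation}
Next, $f(y)\ge a$, so Young's inequality and \eqref{eq:a-dot} give
\begin{equation}\label{eq:agmon-speed}
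\sqrt{2f(y)}\,|\dot y|\le\sqrt{2a}\,|\dot y|+\sqrt{2(f(y)-a)}\,|\dot y|\le\sqrt{2A}\,|\dot y|-H\dot a .
\end{equation}

\textit{Step 2. (A definite decrease)} We claim that for every $s_0\ge1$ there is $s_1>s_0$, depending only on $s_0,w,A,c$, such that
\begin{equation}\label{eq:claim}
a(s_1)\ge2c\quad\Longrightarrow\quad a(s_0)-a(s_1)>c/2 .
\end{equation}
Suppose that \eqref{eq:claim} fails for some $s_1>s_0$. For $s\le s_1$ we then have $a(s)-f(z)\ge c$. By \eqref{eq:a-bounds}, the triangle inequality and \eqref{eq:agmon-speed},
\[
cH(s)\le d(y(s),z)\le A+\sqrt{2A}\,\ell(s)+\int_0^sH\,(-\dot a).
\]
The right-hand side is non-decreasing in $s$, so it also bounds $cH^*(s)$. Splitting the integral at $s_0$ and using $a(s_0)-a(s_1)\le c/2$, we find $\int_0^sH(-\dot a)\le AH^*(s_0)+\frac c2H^*(s)$. With $C_0:=A+AH^*(s_0)$, this yields
\[
\frac c2\,H^*(s)\le C_0+\sqrt{2A}\,\ell(s)\qquad\forall\,s\le s_1 .
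\]
Square this inequality, multiply by $H/S^2$, and integrate over $[1,s_1]$. By \eqref{eq:length-hardy} and $\int_1^\infty H/S^2\le1/S(1)$,
\[
\frac{c^2}4\int_1^{s_1}\Big(\frac{H^*}{S}\Big)^2H\le\frac{2C_0^2}{S(1)}+32A^2 .
\]
This inequality does not involve $y$, and by \eqref{eq:crit} it is false for large $s_1$. The claim follows.

\textit{Step 3. (Iteration)} Starting from $s_0=1$, apply Step 2 repeatedly to obtain times $s_0<s_1<\dots<s_N$ independent of $y$, where $N>2A/c$. If $a(s_N)\ge2c$, then $a$ drops by more than $c/2$ on each $[s_{i-1},s_i]$. This contradicts $0\le a\le A$, so we may take $T=s_N$.
\end{proof}

\subsection{Discount functions that violate the criterion}

\begin{theorem}\label{thm:escape}
Let $n\ge1$ and $t=\infty$, and suppose that the integral in \eqref{eq:crit} is finite. There are a point $x$ and a Lipschitz function $f:\R^n\to[0,2]$ satisfying \textbf{(A)}, with $\M=\{0\}$ and $\underline f=0$, such that every optimal trajectory from $x$ satisfies $|y(s)|>1$ and $f(y(s))\ge1$ for all $s\ge0$.
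\end{theorem}

\begin{proof}
We first construct a convex, non-increasing, Lipschitz function $G:\R\to[1,\infty)$ with $G(0)=2$, and an optimal trajectory $q$ of the one-dimensional problem with cost $\J_G(\xi):=\int_0^\infty(\frac12\dot\xi^2+G(\xi))w$, such that
\begin{equation}\label{eq:outrun}
q(s)>2H^*(s)\qquad\forall\,s\ge0 .
\end{equation}
If $H$ is bounded, take $G\equiv2$ and $q\equiv3\sup H$. In Steps 1 and 2 we assume that $H$ is unbounded.

\textit{Step 1. (The function $G$)} By Lemma \ref{lem:weight}(i), $\int_s^\infty H/S^2=1/S(s)$ for $s>0$. Choose $s_0\ge1$ with $\Lambda:=\int_{s_0}^\infty(H^*/S)^2H\le1/75$. Since $H^*$ is non-decreasing,
\begin{equation}\label{eq:HS}
H^*(s)^2\le\Lambda\,S(s)\qquad\forall\,s\ge s_0 .
\end{equation}
For $\rho\in\R$ define
\[
g(\rho):=6\int_{s_0}^\infty\big(5H^*(r)-\rho_+\big)_+\frac{H(r)}{S(r)^2}\dd r,\qquad G(\rho):=2-\int_0^\rho g .
\]
The function $g$ is continuous, non-negative and non-increasing, and it is bounded by $30\Lambda/H^*(s_0)$. Fubini's theorem gives $\int_0^\infty g=75\Lambda\le1$. Hence $G$ has the required properties and is of class $C^1$. Restricting the integral that defines $g$ to $r\ge s$ gives
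\begin{equation}\label{eq:g-lower}
g\big(4H^*(s)\big)\ge\frac{6H^*(s)}{S(s)}\qquad\forall\,s\ge s_0 .
\end{equation}

\textit{Step 2. (The trajectory $q$)} Let $q$ be optimal for $\J_G$ with $q(0)=3H^*(s_0)$. Perturb $\dot q$ by a bounded function with compact support. Since $g$ is bounded and $w$ is integrable, we may differentiate under the integral sign. We obtain
\[
\dot q=HP\quad\text{a.e.},\qquad\text{where}\quad P(s):=\frac1{W(s)}\int_s^\infty g(q)\,w .
\]
Thus $q$ is non-decreasing, which proves \eqref{eq:outrun} for $s\le s_0$. It follows that $g(q)$ is non-increasing, so $P\le g(q)$ and $H\dot P=P-g(q)\le0$. As $P$ is non-increasing,
\begin{equation}\label{eq:qPS}
q(s)\ge\int_0^sHP\ge P(s)S(s).
\end{equation}
Now let $s\ge s_0$. By \eqref{eq:HS},
\[
S(s^+)-S(s)=\int_s^{s^+}H^2\frac wW\le H^*(s^+)^2\log2\le\frac12S(s^+),
\]
so that $S(s^+)-S(s)\le S(s)$. Therefore $q(s^+)\le q(s)+P(s)S(s)\le2q(s)$. The interval $[s,s^+]$ carries half of the mass $W(s)$, and hence
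\[
P(s)\ge\tfrac12\,g(q(s^+))\ge\tfrac12\,g(2q(s)).
\]
If we had $q(s)\le2H^*(s)$, then \eqref{eq:qPS} and \eqref{eq:g-lower} would give $q(s)\ge\frac12S(s)\,g(4H^*(s))\ge3H^*(s)$, a contradiction. This proves \eqref{eq:outrun}.

\textit{Step 3. (Returning is never optimal)} Define
\[
f(z):=2|z|\quad\text{for }|z|\le1,\qquad f(z):=G(|z|-1)\quad\text{for }|z|\ge1 .
\]
This function is Lipschitz, takes values in $[0,2]$, and is at least $1$ outside the unit ball. It satisfies \textbf{(A)} with $\M=\{0\}$. Fix $x$ with $|x|=1+q(0)$. The radial trajectory $(1+q)x/|x|$ shows that $u_w(x)\le\J_G(q)$.

Let $\xi$ satisfy $\xi(0)=q(0)$ and $\J_G(\xi)<\infty$. For $0<\beta<1$, optimality of $q$ and convexity of $G$ give
\[
\J_G(q)\le\J_G\big((1-\beta)q+\beta\xi\big)\le(1-\beta)\J_G(q)+\beta\J_G(\xi)-\frac{\beta(1-\beta)}2\int_0^\infty|\dot\xi-\dot q|^2w .
\]
Subtracting $\J_G(q)$, dividing by $\beta$ and letting $\beta\to0$, we get
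\begin{equation}\label{eq:strong}
\J_G(\xi)\ge\J_G(q)+\frac12\int_0^\infty|\dot\xi-\dot q|^2w .
\end{equation}
Suppose that a trajectory $y$ from $x$, of finite cost, first meets the closed unit ball at a time $T<\infty$. Put $\xi(s):=|y(\min\{s,T\})|-1$. Then $\xi(0)=q(0)$, $\xi=0$ on $[T,\infty)$, and $\J_G(\xi)\le\J(y)+2W(T)$. We use \eqref{eq:strong}, then Lemma \ref{lem:weight}(ii) for $\xi-q$ on $[0,T]$, and finally \eqref{eq:outrun}:
\[
\J(y)\ge\J_G(q)+W(T)\Big(\frac{q(T)^2}{2H^*(T)^2}-2\Big)>\J_G(q)\ge u_w(x).
\]
Hence $y$ is not optimal.
\end{proof}

\begin{remark}
When $H$ is unbounded, the obstruction is escape to infinity, and it disappears for coercive $f$. Indeed, let $r$ minimize $f(y)$ on $[0,s]$. Then \eqref{eq:wait} gives $H(s)a(s)\le v(y(r))\le\sup\{v(z):f(z)\le f(x)\}$. So for coercive $f$ the conclusion of Theorem \ref{thm:reach} holds as soon as $H$ is unbounded.
\end{remark}

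\subsection{Constant discount rates}
In this subsection we consider Cases 1--3. We use the elementary bound
\begin{equation}\label{eq:exp}
\int_0^\tau e^{-\lambda s}\dd s\ge(1-e^{-1})\,\tau\ge\frac\tau2\qquad\text{if }\lambda\tau\le1 .
\end{equation}

\begin{lemma}\label{lem:visit}
Assume \ref{A2}. Let $y$ be $\varepsilon$-optimal from $x$, and let $0<\tau<t$ and $\lambda\tau\le1$. Then $\min_{[0,\tau]}f(y)\le2(v(x)+\varepsilon)/\tau$.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:wait} with $r=s=0$ and $z\in\M$ gives $\int_0^\tau f(y)w\le v(x)+\varepsilon$. Now apply \eqref{eq:exp}.
\end{proof}

This is essentially the reachability estimate of \cite[Section 3]{HKK}. For fixed $\lambda$ it reaches only levels of order $\lambda v(x)$. Under \ref{K}, all lower positive levels can be reached too.

\begin{theorem}\label{thm:halving}
Assume \ref{K}, and let $y$ be optimal. Let $0<m\le m_0/2$ and $\Delta:=\varphi(m)/\sqrt m$. If $f(y(r))\le m$ and $s:=r+6\Delta+640\lambda\Delta^2<t$, then $\min_{[r,s]}f(y)\le m/2$.
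\end{theorem}

\begin{proof}
Suppose that $f(y)>m/2$ on $[r,s]$.

\textit{Step 1. (The case $\lambda\Delta\le1/6$)} By \eqref{eq:exp}, $\int_r^tLw\ge\frac32m\Delta\,w(r)$. But \eqref{eq:a-bounds} and Lemma \ref{lem:descent} give $\int_r^tLw\le w(r)v(y(r))\le\sqrt2\,m\Delta\,w(r)$, a contradiction.

\textit{Step 2. (The case $\lambda\Delta>1/6$)} Put $s':=s-1/\lambda$, so that $s'-r>640\lambda\Delta^2$. On $[r,s']$ we have $0\le a\le a(r)\le m$. It suffices to prove that
\begin{equation}\label{eq:gap}
f(y(\sigma))-a(\sigma)\ge\frac{m}{640\lambda^2\Delta^2}\qquad\forall\,\sigma\in[r,s'].
\end{equation}
Indeed, $H\le1/\lambda$, so \eqref{eq:a-dot} then gives $-\dot a\ge m/(640\lambda\Delta^2)$ on $[r,s']$. Hence $a(r)-a(s')>m$, which is impossible.

Let $\mu:=f(y(\sigma))$. If $\mu\ge2m$, then $\mu-a(\sigma)\ge m$ and \eqref{eq:gap} holds. Assume therefore that $m/2<\mu<2m$. Let $\xi$ be the curve of Lemma \ref{lem:descent} starting at $y(\sigma)$, and set
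\[
k:=\frac m{2\varphi(m)},\qquad b:=\frac k{36\lambda}.
\]
Since $\varphi$ is concave and increasing with $\varphi(0)=0$, we have $\varphi(\mu)\ge\varphi(m)/2$ and $\mu/\varphi(\mu)\ge k$. For $0\le l\le\varphi(\mu)$, concavity also gives $\varphi(\mu)-l\le\varphi\big(\mu-l\mu/\varphi(\mu)\big)$. Consequently
\[
f(\xi(l))\le\mu-kl\qquad\text{for }0\le l\le\varphi(m)/2 .
\]
Note that $b/\lambda=\varphi(m)/(72\lambda^2\Delta^2)\le\varphi(m)/2$ and $\sigma+1/\lambda<t$. Compare $y$ with the trajectory that agrees with it up to time $\sigma$, is at $\xi(b\rho)$ at time $\sigma+\rho$ for $0\le\rho\le1/\lambda$, and rests afterwards. Optimality of $y$ and $1-2/e\ge1/4$ yield
\[
H(\sigma)\big(\mu-a(\sigma)\big)\ge\int_0^{1/\lambda}\Big(kb\rho-\frac{b^2}2\Big)e^{-\lambda\rho}\dd\rho\ge\frac{kb}{4\lambda^2}-\frac{b^2}{2\lambda}=\frac{17k^2}{2592\lambda^3}\ge\frac{k^2}{160\lambda^3}.
\]
Since $k^2=m/(4\Delta^2)$ and $H\le1/\lambda$, this proves \eqref{eq:gap}.
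\end{proof}

\section{Stability of the global minimizers}\label{sec:stab}

The two results of this section hold for every horizon and every discount function, with constants that depend on neither.

\subsection{Confinement}
Assume \textbf{(A)}. Given $\eta>0$, put
\begin{equation}\label{eq:constants}
\gamma_0:=\gamma\Big(\frac\eta2\Big),\quad\kappa:=\frac{\eta\sqrt{\gamma_0}}4,\quad\delta:=\min\Big\{1,\frac\eta2,\frac\kappa R\Big\},\quad\theta:=\min\Big\{\gamma(\delta),\frac{\gamma_0}2\Big\}.
\end{equation}

\begin{theorem}\label{thm:confine}
Let $y$ be $\varepsilon$-optimal and $s<t$. If $\min_{[0,s]}f(y)\le\theta$ and $\varepsilon\le\kappa\,w(s)$, then $\dist(y(s),\M)\le\eta$.
\end{theorem}

\begin{proof}
Let $r$ minimize $f(y)$ on $[0,s]$, and put $m:=f(y(r))\le\theta$. By \ref{A3} we have $\dist(y(r),\M)\le\delta$, so $v(y(r))\le\kappa$ by \eqref{eq:vR}. On $[r,s]$ we have $L-m\ge0$ and $w\ge w(s)$. Taking the infimum over $z\in\M$ in \eqref{eq:wait} therefore gives
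\begin{equation}\label{eq:excess}
\int_r^s(L-m)\le v(y(r))+\frac{\varepsilon}{w(s)}\le2\kappa .
\end{equation}
Suppose that $\dist(y(s),\M)>\eta$. Let $r'$ be the last time in $[r,s]$ at which $\dist(y,\M)=\eta/2$. On $(r',s]$ we have $f(y)>\gamma_0$, and so $L-m\ge\frac12|\dot y|^2+\frac12\gamma_0\ge\sqrt{\gamma_0}\,|\dot y|$. This arc has length greater than $\eta/2$. Hence $\int_r^s(L-m)>\eta\sqrt{\gamma_0}/2=2\kappa$, contradicting \eqref{eq:excess}.
\end{proof}

\subsection{Finite length}

\begin{theorem}\label{thm:length}
Assume \ref{K}. If $y$ is optimal and $f(y(r))<m_0$, then $\int_r^t|\dot y|\le\varphi(f(y(r)))$.
\end{theorem}

\begin{proof}
For $s\in[r,t)$ put $\ell(s):=\int_r^s|\dot y|$ and $\Phi(s):=h(y(s))+\ell(s)$. Suppose that $\ell(s_1)>h(y(r))=\Phi(r)$ for some $s_1<t$. Then $\Phi>\Phi(r)$ on $[s_1,t)$, so $\Phi$ attains its minimum over $[r,t)$ at some $r_*<s_1$. We have $h(y(r_*))\le\Phi(r)<\varphi(m_0)$, so Lemma \ref{lem:descent} provides a curve $\xi$ starting at $y(r_*)$. Define
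\[
\tilde y(s):=y(s)\quad\text{for }s\le r_*,\qquad\tilde y(s):=\xi\big(\ell(s)-\ell(r_*)\big)\quad\text{for }s\ge r_* .
\]
The speed of $\tilde y$ is at most that of $y$ almost everywhere. For $s\ge r_*$, the inequality $\Phi(r_*)\le\Phi(s)$ gives
\[
h(\tilde y(s))\le\big(\Phi(r_*)-\ell(s)\big)_+\le h(y(s)).
\]
Since also $h(\tilde y(s))<\varphi(m_0)$, it follows that $f(\tilde y(s))\le f(y(s))$. Finally, $\tilde y$ is at rest from the time at which $\ell$ reaches $\Phi(r_*)$. The trajectory $y$ still moves after that time, because $\ell(s_1)>\Phi(r_*)$. Hence $\J(\tilde y)<\J(y)$, a contradiction.
\end{proof}

\section{Conclusion: exact convergence}\label{sec:concl}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If (i) fails, Theorem \ref{thm:escape} disproves (ii) and (iii) and gives the last assertion. Assume now (i). By Theorem \ref{thm:reach} and monotonicity, $a(s)\to0$ along every optimal trajectory. Then (ii) follows from $\min_{[s,s^+]}f(y)\le2a(s)$.

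Assume \textbf{(A)}, fix $\eta$ and $B$, and let $T$ be given by Theorem \ref{thm:reach} with $c=\theta/4$. Every optimal trajectory from $B$ satisfies $\min_{[T,T^+]}f(y)\le\theta$. By Theorem \ref{thm:confine}, $\dist(y(s),\M)\le\eta$ for all $s\ge\tau:=T^+$.

It remains to prove Lyapunov stability. Let $\dist(x,\M)\le\rho\le1$. By \eqref{eq:wait} and \eqref{eq:vR}, an optimal trajectory from $x$ satisfies $\int_0^1L\le\J(y)/w(1)\le R\rho/w(1)$. Hence
\[
\min_{[0,1]}f(y)\le\frac{R\rho}{w(1)},\qquad\max_{[0,1]}\dist(y,\M)\le\rho+\sqrt{\frac{2R\rho}{w(1)}}.
\]
For small $\rho$ these bounds are at most $\theta$ and $\eta$ respectively. Theorem \ref{thm:confine} covers the times $s\geq1$, so $\dist(y(s),\M)\le\eta$ for all $s\ge0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Since $w$ is integrable and $s\lambda(s)$ is eventually non-decreasing, there is $b>1$ with $s\lambda(s)\ge b$ for large $s$. For large $s$ and $r\ge s$, the two monotonicity assumptions give
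\[
e^{-\lambda(s)(r-s)}\le\frac{w(r)}{w(s)}\le\Big(\frac rs\Big)^{-s\lambda(s)},\qquad\text{and so}\qquad\frac1{\lambda(s)}\le H(s)\le\frac{b}{(b-1)\lambda(s)} .
\]
As $1/\lambda$ is eventually non-decreasing, $H^*$ is also comparable to $1/\lambda$ for large $s$. Moreover $\lambda\le2\lambda(s)$ on $[s/2,s]$, so $s/(4\lambda(s))\le S(s)\le sH^*(s)$. The integrand in \eqref{eq:crit} is thus comparable to $1/(s^2\lambda(s))$. In the three examples, $\lambda(s)$ equals $\beta/(1+s)$, $\beta s^{\beta-1}$ and $\beta\log^{\beta-1}(1+s)/(1+s)$ respectively.
\end{proof}

\begin{remark}
For $w(s)=(1+s)^{-\beta}$ with $\beta>1$, Assumptions \textbf{(A)} alone give the rate $\min_{[0,s]}f(y)-\underline f=o(1/s)$. Indeed, $H(s)a(s)\le v(y(s))\to0$ by \eqref{eq:a-bounds} and \eqref{eq:vR}, while $H(s)$ and $s^+$ are comparable to $s$ for large $s$. If \ref{K} holds as well, Theorem \ref{thm:length} shows that every optimal trajectory converges to a single minimizer, for any $w$ satisfying \eqref{eq:crit}.
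\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:practical}]
Let $s\in[\tau,t)$ with $\varepsilon\le\kappa e^{-\lambda s}$. Then $\varepsilon\le\kappa$, so Lemma \ref{lem:visit} gives $\min_{[0,s]}f(y)\le\theta$. Now apply Theorem \ref{thm:confine}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:KL}]
If $\tau_j<t$, then $f(y(r_j))\le m_j$ for some $r_j\le\tau_j$. This follows from Lemma \ref{lem:visit} for $j=1$, and from Theorem \ref{thm:halving} by induction for $j>1$. Lemma \ref{lem:descent} gives $\dist(y(r_j),\M)\le\varphi(m_j)$, and Theorem \ref{thm:length} gives $\int_{r_j}^t|\dot y|\le\varphi(m_j)$. This proves \eqref{eq:KLbound}. If $t=\infty$, then $y$ has finite length, and its limit lies in the closed set $\M$ because $\varphi(m_j)\to0$.

Let $\varphi(m)=c\,m^{1/p}$ with $p>2$. Then $\Delta_j$ is a geometric sequence with ratio $2^{1/2-1/p}>1$, and $\varphi(m_j)=(c^p/\Delta_j^2)^{1/(p-2)}$. Given $s\in[2\tau_1,t)$, choose $j$ with $\tau_j\le s<\tau_{j+1}$. Summing the geometric series,
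\[
s/2\le\tau_{j+1}-\tau_1\le C_p\big(\Delta_j+\lambda\Delta_j^2\big).
\]
One of $\Delta_j$ and $\lambda\Delta_j^2$ is therefore at least $s/(4C_p)$. Hence $\Delta_j^{-2}\le C_p'(s^{-2}+\lambda/s)$, and \eqref{eq:poly} follows from \eqref{eq:KLbound}.
\end{proof}

\subsection{Sharpness}

\begin{example}[Smoothness cannot replace \ref{K}]\label{ex:stairs}
Let $\chi\ge0$ be a smooth $1$-periodic function that vanishes exactly on $\mathbb Z+[0,\frac12]$, and let
\[
f(z):=\int_0^{|z|}e^{-\rho-1/\rho}\chi(1/\rho)\dd\rho,\qquad z\in\R .
\]
This function is bounded, of class $C^\infty$, non-decreasing in $|z|$ and positive for $z\ne0$. So it satisfies \textbf{(A)} with $\M=\{0\}$. For $j\ge1$, it equals a constant $c_j\le e^{-j}$ on the interval $[1/(j+\frac12),1/j]$, whose length is $b_j=1/(j(2j+1))$.

Consider Case 2, with any $\lambda>0$ and $x\ne0$. Choose $j$ such that $1/j<|x|$ and $\lambda^2b_j^2>2e^{-j}$. Suppose that an optimal trajectory first reaches $|y|=1/(j+\frac12)$ at time $s$, and let $r$ be the last earlier time at which $|y|=1/j$. Inequality \eqref{eq:wait} with $z=y(r)$ gives $\frac12\int_r^s|\dot y|^2w\le c_jW(s)$. By Lemma \ref{lem:weight}(ii) the left-hand side is at least $\frac12\lambda^2b_j^2W(s)$, a contradiction. Thus $\inf_s|y(s)|>0$. In particular, the asymptotic stability stated in \cite[Proposition 3.1]{HKK2} for bounded continuous $f$ needs a further hypothesis.
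\end{example}

\begin{example}[The window in Theorem \ref{thm:practical}]\label{ex:window}
Take any $f$ satisfying \textbf{(A)}, a point $x\in\M$, and a point $z$ with $\dist(z,\M)>\eta$. Then $u_w(x)=0$. Let $C_1$ be the undiscounted cost of going from $x$ to $z$ and back along the segment, at constant speed and in total time $2$. Let $\lambda\le1\le s<t$. The trajectory that rests at $x$, except for one such trip centred at time $s$, costs at most $eC_1e^{-\lambda s}$. It is therefore $\varepsilon$-optimal as soon as $\varepsilon e^{\lambda s}\ge eC_1$, although $\dist(y(s),\M)>\eta$.

In Case 2 one can repeat the trip forever from a late enough time. For every $\lambda>0$ and $\varepsilon>0$, this gives an $\varepsilon$-optimal trajectory with $\limsup_{s\to\infty}\dist(y(s),\M)>\eta$.
\end{example}

\begin{example}[The rate \eqref{eq:poly}]\label{ex:power}
Let $n=1$, $x=1$ and $f(z)=|z|^p$ with $p>2$, so that \ref{K} holds with $\varphi(m)=m^{1/p}$. In Cases 1--3 the optimal trajectory $y$ is unique by strict convexity. Replacing $y(s)$ by $(\min_{[0,s]}y)_+$ does not increase the cost, so $y$ is non-increasing with values in $[0,1]$. The Euler--Lagrange equation reads
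\[
-\dot y(s)\,w(s)=\int_s^tp\,y^{p-1}w .
\]
It gives $\lambda|\dot y|\le p\,y^{p-1}$. It also shows that $E:=\frac12\dot y^2-y^p$ satisfies $\dot E=\lambda\dot y^2\ge0$. Since $\liminf_{s\to t}|\dot y(s)|=0$, we get $E\le0$, that is $|\dot y|\le\sqrt2\,y^{p/2}$. Integrating the two differential inequalities gives $y>0$ and
\[
y(s)^{2-p}\le\min\big\{(1+ps)^2,\;1+p^2s/\lambda\big\},
\]
where the second entry is $+\infty$ if $\lambda=0$. Hence $y(s)\ge c_p(s^{-2}+\lambda/s)^{1/(p-2)}$ whenever $\lambda\le1\le s<t$.
\end{example}

\appendix

\section{Proof of Lemma \ref{lem:exist}}\label{app:exist}

We use the direct method, as in \cite[Theorem 2.5]{HKK}. The constant trajectory shows that $u_w(x)\le f(x)W(0)<\infty$. Let $(y_k)$ be a minimizing sequence. For $T<t$ we have $f\ge0$ and $w\ge w(T)>0$ on $[0,T]$, so $(y_k)$ is bounded in $W^{1,2}(0,T)$. A diagonal subsequence converges to a trajectory $y$, weakly in $W^{1,2}(0,T)$ and uniformly on $[0,T]$, for every $T<t$. The kinetic term is weakly lower semicontinuous and $f$ is continuous, so
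\[
\int_0^T\Big(\frac12|\dot y|^2+f(y)\Big)w\le\liminf_{k\to\infty}\J(y_k)=u_w(x).
\]
Letting $T\to t$ shows that $y$ is optimal.\qed

\section{Proof of Lemma \ref{lem:descent}}\label{app:descent}

\textit{Step 1. (One step of descent)} Let $f(z)<m_0$ and $\delta>0$, and let $\mu$ be the minimum of $h$ on the closed ball $\overline B(z,\delta)$. We show that $\mu\le(h(z)-\delta)_+$.

Otherwise $\mu>0$ and $\mu+\delta>h(z)+\beta$ for some $\beta>0$. Put $\psi:=\sqrt{|\cdot-z|^2+\beta^2}$. On the boundary of the ball, $h+\psi\ge\mu+\delta>h(z)+\psi(z)$. So $h+\psi$ attains its minimum over the ball at an interior point $z'$. As $\psi(z')\ge\psi(z)$, we have $0<h(z')\le h(z)$, and therefore $0<f(z')<m_0$. Near $z'$,
\[
f\ge\varphi^{-1}\big(h(z')+\psi(z')-\psi\big),
\]
with equality at $z'$, and the right-hand side is of class $C^1$. Hence $\zeta:=-D\psi(z')/\varphi'(f(z'))$ belongs to $D^-f(z')$. Since $|D\psi|<1$, this contradicts \ref{K}.

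\textit{Step 2. (Passing to the limit)} Step 1 gives points $z_0=z,z_1,z_2,\dots$ with $|z_{k+1}-z_k|\le\delta$ and $h(z_k)\le(h(z)-k\delta)_+$. The piecewise affine curve $\xi_\delta$ with $\xi_\delta(k\delta)=z_k$ is $1$-Lipschitz. By the Arzel\`a--Ascoli theorem, $\xi_\delta$ converges locally uniformly to a $1$-Lipschitz curve $\xi$ along a sequence $\delta\to0$. Continuity of $h$ gives $h(\xi(l))\le(h(z)-l)_+$. We stop $\xi$ at $l=h(z)$, where it lies in $\M$. The resulting curve has length at most $\varphi(f(z))$, and $f\le f(z)$ along it. This gives the bounds on $\dist(z,\M)$ and $v(z)$.\qed

\end{document}
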